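# THE MINIMAX REGRET OF ONLINE LOW-RANK APPROXIMATION WITH MISSING ENTRIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online weighted low-rank approximation with weights in $\{0,1\}$. At each step an algorithm picks a rank-$k$ subspace of $\mathbb R^d$, and then pays the squared error of fitting the observed entries of a vector of norm at most one. For $d\ge\max\{32k,k^{18}\}$, every horizon $T$ and every $\varepsilon\in[0,1]$, we show that the minimax regret against $1+\varepsilon$ times the best cost in hindsight is
$$\Theta\Big(\min\Big\{T,\ k\sqrt{dT\log d},\ \frac{k^2d\log d}{\varepsilon}\Big\}\Big).$$
The rate $k\sqrt{dT}$ proposed for adaptive spherical partitioning therefore cannot be improved, although a subspace has fewer than $kd$ parameters. In the same range of $d$, every fixed family of $\exp(o(k^2d\log d))$ experts suffers linear regret. The key example is a distribution of partially observed vectors in dimension $O(m^{16})$, for any large $m$ divisible by four, that rank $m$ fits exactly while rank $m-1$ has constant error. With all entries observed, one dimension is worth at most $1/m$.

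## 1 INTRODUCTION

Low-rank models are often fitted to data in which most entries are never seen. Weighted low-rank approximation (WLRA) handles this by minimizing $\sum_{i,j}W_{i,j}(A_{i,j}-B_{i,j})^2$ over matrices $\mathbf B$ of rank at most $k$, with weight zero on the missing entries (Srebro & Jaakkola, 2003).

We consider the online version with binary weights. A *sample* is a pair $z=(S,x)$, where $S\subseteq[d]$ is a mask and $\|x\|_2\le1$. At time $t$, a randomized algorithm selects a subspace $V_t\subseteq\mathbb R^d$ of dimension at most $k$. It then receives a sample $z_t$ and pays $\ell(V_t,z_t)$, where
$$\ell(V,(S,x))=\min_{y\in V}\|(x-y)_S\|_2^2 .$$
This is one row of the WLRA objective, and it is the loss used by Balzano et al. (2010) and Gogate et al. (2026). Our results do not concern the surrogate that first projects orthogonally and then applies the weights.

Let $\mathcal C=\inf_{\dim V\le k}\sum_t\ell(V,z_t)$. For a stream fixed in advance, the *$\varepsilon$-regret* is
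$$\mathbb E\sum_{t=1}^T\ell(V_t,z_t)-(1+\varepsilon)\,\mathcal C .$$
We write $R_\varepsilon(T)$ for its minimax value. Thus $R_0(T)$ is the usual minimax regret.

The paper *Online Low-Rank Approximation via Adaptive Spherical Partitioning*, cited below as [ASP], runs multiplicative weights over $k$-tuples of centroids of spherical regions. It states an $\varepsilon$-regret of $\tilde O(k\sqrt{dT})$ and argues that bounded weights preserve this rate. The factor $k$ looks wasteful. A net over $kd$ parameters suggests $\tilde O(\sqrt{kdT})$, and Gogate et al. (2026) obtain that rate for positive weights with polynomially bounded ratio. We show that with missing entries the factor $k$ is necessary.

**Paper organization.** Section 2 summarizes the results. Section 3 states the main theorem and constructs the hard stream, and Section 4 gives a matching algorithm. Appendix A discusses related work, Appendix B states the tools we quote, and Appendix C contains all proofs.

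## 2 OUR CONTRIBUTIONS

Throughout, $D=k^2d\log(d/k)$, and all implied constants are absolute.

**Tight regret.** For $d\ge\max\{32k,k^{18}\}$ we determine $R_\varepsilon(T)$ up to a constant factor, jointly in $k,d,T,\varepsilon$. The table compares the case $\varepsilon=0$, $T\ge D$ with earlier bounds.

| Weights | Regret | Source |
|---|---|---|
| all equal to $1$ | $\Theta(\sqrt{kT})$ | Nie et al. (2016) |
| in $[1/\kappa,1]$ | $O(\sqrt{kdT\log(\kappa kdT)})$ | Gogate et al. (2026) |
| in $\{0,1\}$ | $\Theta(k\sqrt{dT\log d})$ | Theorem 3.1 |

For every $d\ge32k$, we also show that $\Theta(D/\varepsilon)$ is the optimal horizon-free additive term in a $(1+\varepsilon)$-approximation. For $d<k^{18}$, our bounds on $R_0(T)$ at large $T$ differ by a factor $\sqrt k$, and we leave that gap open. We have not optimized the exponent $18$ or the constants.

**One dimension can be worth a constant.** A long sequence of masks can extract about $D$ bits from a subspace. This alone does not give regret $\sqrt{DT}$, because an algorithm can reserve one dimension to cover both values of the next bit. On fully observed data, giving up one of $m$ dimensions costs at most $1/m$ per step. We construct masked data in polynomial dimension on which it costs a constant. Mixing these data into the stream gains the factor $\sqrt k$.

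**Polynomially fine partitions fail.** For $d\ge\max\{32k,k^{18}\}$, sublinear regret from a fixed family of experts requires $\exp(\Omega(D))$ experts. For large $k$ and $T=\mathrm{poly}(d)$, the spherical grid of [ASP] has far fewer. So its algorithm does not attain the stated rate for this loss. We attain the optimal rate by partitioning according to ratios of minors. Like the algorithm of [ASP], ours is not computationally efficient.

## 3 LOWER BOUND

We begin with the main theorem, in which $D/0=\infty$. Proofs are deferred to Appendix C.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that for all $k\ge1$, $d\ge32k$, $T\ge1$ and $\varepsilon\in[0,1]$,*
$$c\min\Big\{\frac Tk,\sqrt{\frac{DT}k},\frac D\varepsilon\Big\}\le R_\varepsilon(T)\le C\min\Big\{T,\sqrt{DT},\frac D\varepsilon\Big\}.$$
*If also $d\ge k^{18}$, then $R_\varepsilon(T)\ge c\min\{T,\sqrt{DT},D/\varepsilon\}$.*

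### 3.1 DATA THAT NEED EVERY DIMENSION

Let $m$ be a sufficiently large multiple of $4$, and let $G=\{a\in\{\pm1\}^m:\prod_ia_i=1\}$. Fix a $32$-wise independent subgroup $P\subseteq G$ with $|P|=\Theta(m^{16})$, as constructed in Appendix B. The points of $P$ index the coordinates.

For $a\in G$, put $H_a=\{p\in P:\langle p,a\rangle=0\}$. The distribution $\mathcal D$ draws a uniform pair $(p,a)\in P\times G$ subject to $\langle p,a\rangle\ne0$, and outputs
$$z_{p,a}=(H_a\cup\{p\},\,e_p).$$
This sample asks for a vector that equals $1$ at $p$ and vanishes on $H_a$.

**Theorem 3.2.** *The $m$-dimensional subspace $\{(\langle p,c\rangle)_{p\in P}:c\in\mathbb R^m\}$ has loss zero on every sample of $\mathcal D$. Every subspace of $\mathbb R^P$ of dimension at most $m-1$ has expected loss at least $c_0$, where $c_0>0$ is an absolute constant.*

The proof uses an eigenvalue bound for the relation $\langle p,a\rangle=0$, which is tight at dimension $m$. The difficulty is that a subspace with small loss may ignore a constant fraction of $P$ and of $G$. Simply restricting to the remaining points would lose a constant fraction of the dimension, and we cannot afford to lose even one. We instead reweight the remaining points so that their low moments are exactly uniform.

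Let $\Omega$ be $P$ or $G$, with the uniform measure. A *design* on $\Omega$ is a function $\varphi:\Omega\to[0,2]$ with $\mathbb E[\varphi f]=\mathbb Ef$ for every polynomial $f$ of degree at most $8$. Put $\gamma=3^{-16}/4$. The next lemma is a bounded-density form of a result of Austrin & Håstad (2011).

**Lemma 3.3.** *Every subset of $\Omega$ of measure at least $1-\gamma$ supports a design.*

Let $\theta=2^{1-m}\binom m{m/2}$. This is the probability that $\langle p,a\rangle=0$ for fixed $p\in G$ and uniform $a\in G$. It satisfies $1/m\le\theta=O(m^{-1/2})$. Define $K(p,a)=\mathbf 1[\langle p,a\rangle=0]/\theta$.

**Lemma 3.4.** *Let $\varphi$ and $\psi$ be designs on $P$ and $G$. Let $u_p,v_a\in\mathbb R^{m-1}$ be unit vectors with $\mathbb E_a[\psi(a)v_av_a^\top]=\mathbf I/(m-1)$. Then*
$$\mathbb E_{p,a}\big[\varphi(p)\psi(a)K(p,a)\langle u_p,v_a\rangle^2\big]\ge\frac1{2m^2}.$$

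### 3.2 THE HARD STREAM

We describe the stream for $k\ge2$. Rank one is simpler and is treated in Appendix C.2. There are two versions.

* In the *plain* version, $m=0$, $P=\emptyset$ and $\beta=1/(20k)$.
* In the *protected* version, $k$ is large, $m$ is the largest multiple of $4$ with $m\le k-1$, the set $P$ is as above, and $\beta=\min\{1/20,c_0/8\}$.

View $P$ as a subset of $\mathbb Z^{k-1}$ by appending zeros, and let $Q=\{e_{m+1},\dots,e_{k-1}\}\subseteq\mathbb Z^{k-1}$. Put $h=\lfloor k/2\rfloor$ and $q=4^b$, for an integer $b\ge1$ chosen later. We use three kinds of coordinates:

* an *anchor* $(p,\mu)$ for each $p\in P\cup Q$ and each integer $|\mu|\le q\|p\|_1$;
* *items* $i\in[\lfloor d/2\rfloor]$;
* *references* $j\in[hb]$.

The stream has $N=\lfloor d/2\rfloor h^2b$ epochs of $n$ steps each. The epochs are indexed in lexicographic order by triples $(i,l,j)$, where $i$ is an item, $l\in[h]$ and $j$ is a reference. Each epoch determines a sign $s_{i,l,j}$.

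At the start of epoch $(i,l,j)$, group the earlier signs into blocks of length $b$ to write
$$\sum_{j'<j}s_{i,l,j'}4^{-j'}=\sum_{\alpha=1}^hr_\alpha q^{-\alpha},\qquad r_\alpha\in\mathbb Z,\quad|r_\alpha|<q .$$
Define $w\in\mathbb Z^{k-1}$ by $w_\alpha=-r_\alpha$ for $\alpha\le h$, and $w_{h+l}=1$ if $l<h$. All other entries of $w$ are zero.

For each $p\in P\cup Q$, *select* the anchor $(p,-\langle p,w\rangle)$. Let $J$ consist of the selected anchors with $p\in Q$, the item $i$ and the reference $j$, so that $|J|=k-m+1$. Let $F$ consist of $J$ and the selected anchors with $p\in P$. The standard basis vectors of the anchors in $J$, together with
$$f_\pm=(\pm e_{\text{item }i}+e_{\text{reference }j})/\sqrt2,$$
form an orthonormal basis of $\mathbb R^J$.

The $n$ samples of the epoch are drawn independently as follows.

1. For each vector $f$ of this basis, output $(F,f)$ with probability $\beta$.
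2. The remaining probability is at least $1/2$. With this probability, the protected version draws $(S,x)\sim\mathcal D$, places it on the selected anchors with $p\in P$, and outputs $(S\cup J,x)$, with $x$ extended by zeros. The plain version outputs an empty mask.

Let $X_\pm$ count the occurrences of $f_\pm$ in the epoch. Set $s_{i,l,j}=+1$ if $X_+\ge X_-$, and $s_{i,l,j}=-1$ otherwise. The stream does not depend on the algorithm.

**Lemma 3.5.** *Conditioned on the past, every subspace of dimension at most $k$ has expected loss at least $\beta$ at each step.*

**Lemma 3.6.** *For every outcome of the stream, stopped after any number of epochs,*
$$\mathcal C\le\sum_{\text{epochs}}\Big(\frac{X_++X_-}2-\frac6{13}|X_+-X_-|\Big).$$

The best subspace thus gains from the random imbalance in each of $N=\Theta(D)$ epochs, and the algorithm gains from none. The same two lemmas bound the number of experts.

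**Corollary 3.7.** *There is an absolute constant $c>0$ with the following property. Let $d\ge\max\{32k,k^{18}\}$, $T\ge1$ and $\varepsilon\in[0,1]$. Suppose an algorithm plays only members of a family $\mathcal N$ that is fixed before the stream and has $\log|\mathcal N|\le cD$. Then its $\varepsilon$-regret is at least $cT$ on some stream.*

The centroids defined in Sections 3.1–3.2 of [ASP] all come from a fixed grid tree with $(Td/\varepsilon)^{O(d)}$ regions. They span at most $(Td/\varepsilon)^{O(kd)}$ subspaces, however the regions are refined. For constant $\varepsilon>0$, large $k$, $d\ge k^{18}$ and, for example, $T=d^3$, the corollary gives regret $\Omega(T)$.

## 4 ALGORITHM

Let $\Gamma$ be the set of column spaces of $d\times k$ matrices whose $k\times k$ minors are all nonzero. We partition $\Gamma$ by rounding every ratio of two minors.

**Lemma 4.1.** *There are nested finite partitions $\mathcal R_0=\{\Gamma\},\mathcal R_1,\mathcal R_2,\dots$ of $\Gamma$ with $\log|\mathcal R_j|=O(jD)$. If $V,V'$ lie in one region of $\mathcal R_j$, then $|\sqrt{\ell(V,z)}-\sqrt{\ell(V',z)}|\le2^{-j}$ for every sample $z$.*

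**Algorithm 1** (parameter $\varepsilon\in(0,1]$).

1. Form the tree of regions down to depth $\lceil\log_2T\rceil$, and fix one subspace in each leaf.
2. At each step, walk from the root to a leaf and play its subspace. From depth $j$, move to a child $u$ with probability proportional to $\exp(-\eta_j\sum_{t'<t}f_u(t'))$, where $\eta_j=2^j\varepsilon/16$.
3. After receiving $z_t$, let $f_u(t)$ be the expected loss on $z_t$ of the walk started at $u$, for every node $u$.

**Theorem 4.2.** *For $d\ge32k$, Algorithm 1 has expected loss at most $(1+\varepsilon)\mathcal C+O(D/\varepsilon)$ on every stream.*

## A RELATED WORK

**Low-rank approximation.** The unweighted problem is online PCA (Warmuth & Kuzmin, 2008), whose minimax regret was found by Nie et al. (2016). Gillis & Glineur (2011) proved offline hardness with weights or missing data. The closest works are [ASP] and Gogate et al. (2026). The regret bounds of the latter for this loss require positive weights, and the barriers for WLRA in both are computational. Our lower bounds hold for algorithms with unlimited time.

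**Online learning with experts.** Deciding one bit per epoch by a majority vote follows Ben-David et al. (2009). Trees of experts with scale-dependent learning rates are a form of chaining (Cesa-Bianchi et al., 2017). The hierarchy in [ASP] comes from Cohen-Addad et al. (2021). The quantity $k^2d\log d$ also appears when counting order types of point sets (Goodman & Pollack, 1986; Alon, 1986), and Lemma 4.1 uses the same counting method.

**Rank lower bounds.** Fitting $z_{p,a}$ exactly is a minrank constraint, as in index coding (Bar-Yossef et al., 2011). With uniform $\varphi$ and $\psi$, Lemma 3.4 is a Hoffman-type bound for orthogonal representations (see Lovász, 1979). Radial isotropy was used for rank lower bounds by Forster (2002). Our addition is to combine these tools with designs, so that the exact dimension survives both approximate fits and a constant fraction of failures.

## B PRELIMINARIES

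For $A\subseteq[m]$, write $\chi_A(z)=\prod_{i\in A}z_i$. A subset of $\{\pm1\}^m$ is *$32$-wise independent* if $\chi_A$ has mean zero on it whenever $1\le|A|\le32$. We quote four results.

**Fact B.1** (BCH codes; Alon et al., 1986). *For every $n$, the group $\{\pm1\}^n$ has a $32$-wise independent subgroup of size $O(n^{16})$.*

**Fact B.2** (Bonami, 1970). *A polynomial $f$ of degree at most $s$ on the uniform cube satisfies $\|f\|_4\le3^{s/2}\|f\|_2$.*

**Fact B.3** (Barthe, 1998; Forster, 2002, for equal weights). *Let $v_1,\dots,v_n\in\mathbb R^r$ be such that any $r$ of them are linearly independent. Let $\pi_i\in(0,1/r)$ sum to one. Then some invertible $\mathbf M$ satisfies $\sum_i\pi_i(\mathbf Mv_i)(\mathbf Mv_i)^\top/\|\mathbf Mv_i\|_2^2=\mathbf I/r$.*

**Fact B.4** (Warren, 1968; Pollack & Roy, 1993). *Any $M\ge n$ real polynomials of degree at most $k$ in $n$ variables have at most $O(kM/n)^n$ sign patterns in $\{-,0,+\}^M$.*

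**The set $P$.** Take $P_1$ from Fact B.1 with $n=m-33$. Let $P_2=\{\pm1\}^{33}\times P_1$, which is $32$-wise independent, and let $P=P_2\cap G$. If $\chi_A$ is trivial on $P$, then $\chi_A$ or $\chi_{[m]\setminus A}$ is trivial on $P_2$. For $1\le|A|\le32$ the first is impossible. So is the second, because $[m]\setminus A$ contains one of the first $33$ coordinates. Hence $P$ is $32$-wise independent, and so is $G$. The characters with $|A|=16$ are distinct on $P$, so $\binom m{16}\le|P|=O(m^{16})$.

## C MISSING PROOFS

### C.1 DATA THAT NEED EVERY DIMENSION

**Proof of Lemma 3.3.** Let $\Omega'$ be the subset. The vectors $(\mathbb E[\varphi\chi_A])_{|A|\le8}$ with $0\le\varphi\le2\cdot\mathbf 1_{\Omega'}$ form a compact convex set. Suppose it does not contain $(\mathbb E\chi_A)_{|A|\le8}$. By separation, some polynomial $f$ of degree at most $8$ satisfies
$$\mathbb Ef>2\,\mathbb E[f_+\mathbf 1_{\Omega'}]=\mathbb Ef+\|f\|_1-2\,\mathbb E[f_+\mathbf 1_{\Omega\setminus\Omega'}],$$
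where $f_+=\max\{f,0\}$. Cauchy–Schwarz gives $\|f\|_1<2\sqrt\gamma\,\|f\|_2=3^{-8}\|f\|_2$.

By $32$-wise independence, the second and fourth moments of $f$ on $\Omega$ equal those on the cube. Hölder's inequality and Fact B.2 then give
$$\|f\|_2^3\le\|f\|_1\|f\|_4^2\le3^8\|f\|_1\|f\|_2^2,$$
a contradiction. ∎

**Proof of Lemma 3.4.** *The spectrum of $K$.* The characters of $G$ are the $\chi_A$, with $A$ and its complement identified. Let $\mathcal A$ contain one set of size at most $m/2$ from each complementary pair.

Since $4\mid m$, every sign vector $z$ with coordinate sum zero lies in $G$. Such a vector satisfies $\sum_A\chi_A(z)X^{|A|}=(1-X^2)^{m/2}$. By symmetry, the mean of $\chi_A$ over these vectors is $\sigma_{|A|}$, where $\binom mj\sigma_j$ is the coefficient of $X^j$ in $(1-X^2)^{m/2}$. Fourier expansion on $G$ gives
$$K(p,a)=\sum_{A\in\mathcal A}\sigma_{|A|}\chi_A(p)\chi_A(a).$$
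Here $\sigma_j=0$ for odd $j$, and
$$\sigma_0=1,\qquad\sigma_2=-\frac1{m-1},\qquad\sigma_4=\frac3{(m-1)(m-3)}.$$
Parseval's identity gives $\sum_{j=0}^m\binom mj\sigma_j^2=2/\theta\le2m$. Write $K=1+K_1+K_2$, where $K_1$ collects the terms with $|A|\in\{2,4\}$ and $K_2$ those with $|A|\ge6$.

*The norm of $K_2$.* Fix a character $\omega$ of $P$ and $6\le j\le m/2$. Two distinct $j$-sets that share $j-6$ elements have symmetric difference of size at most $12$, so they induce different characters of $P$. The number of $j$-sets inducing $\omega$ is therefore at most
$$\binom m{j-6}\Big/\binom j6=\binom mj\Big/\binom{m-j+6}6\le\binom mj\Big/\binom{m/2}6 .$$
Group the terms as $K_2(p,a)=\sum_\omega\omega(p)g_\omega(a)$. The $g_\omega$ are orthogonal on $G$, and $\|g_\omega\|_2^2\le2m/\binom{m/2}6=O(m^{-5})$. So $K_2$ has norm $O(m^{-5/2})$ as an operator from $L^2(G)$ to $L^2(P)$.

*The three contributions.* Let $r=m-1$. The constant term of $K$ contributes exactly $1/r$, by the assumption on the $v_a$.

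For $K_1$, put $\mathbf X_p=u_pu_p^\top-\mathbf I/r$ and $\mathbf Y_a=v_av_a^\top-\mathbf I/r$. Then $\langle u_p,v_a\rangle^2=1/r+\langle\mathbf X_p,\mathbf Y_a\rangle$ and $\|\mathbf X_p\|_F^2=\|\mathbf Y_a\|_F^2=1-1/r$. Because $\varphi$ and $\psi$ are designs, the characters with $|A|\le4$ are orthonormal under each of them. Hence $K_1$ contributes
$$\sum_{|A|\in\{2,4\}}\sigma_{|A|}\big\langle\mathbb E[\varphi\chi_A\mathbf X],\mathbb E[\psi\chi_A\mathbf Y]\big\rangle\ge-\frac1r\Big(1-\frac1r\Big),$$
by $|\sigma_4|\le|\sigma_2|=1/r$, Cauchy–Schwarz and Bessel's inequality.

For $K_2$, apply the operator bound entrywise to $\varphi(p)u_pu_p^\top$ and $\psi(a)v_av_a^\top$. Since $\mathbb E\varphi^2,\mathbb E\psi^2\le2$, this contribution has absolute value $O(m^{-5/2})$.

The total is at least $1/r^2-O(m^{-5/2})\ge1/(2m^2)$ for large $m$. ∎

**Proof of Theorem 3.2.** The coefficient vector $c=a/\langle p,a\rangle$ fits $z_{p,a}$ exactly, which proves the first claim.

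For the second, let $c_0=\gamma^2/64$ and $\delta=\gamma/16$, and take $m$ large enough that $\theta\le\gamma^2/16$. Suppose $V$ has expected loss below $c_0$. Enlarging $V$ if necessary, assume $\dim V=r=m-1$.

Call a pair $(p,a)$ *fitted* if $\langle p,a\rangle\neq0$ and $\ell(V,z_{p,a})\le1/4$. At most a fraction $\theta+4c_0\le\gamma^2/8$ of all pairs are unfitted. Let $G'$ be the set of $a$ for which at most a fraction $\gamma/8$ of the pairs $(p,a)$ are unfitted. By Markov's inequality, $G'$ has measure at least $1-\gamma$.

*Step 1: one vector for each hyperplane.* We claim that for each $a\in G'$ there is $y^a\in V$ with
$$\|y^a_{H_a}\|_2^2<3m/\delta^2,\qquad\#\{p:|y^a_p|\le1\}<\gamma|P|/2.\tag{1}$$

If $(p,a)$ is fitted, some $y\in V$ has $y_p\ge1/2$ and $\|y_{H_a}\|_2\le1/2$. Rescale it so that $y_p=1$ and $\|y_{H_a}\|_2\le1$. For small enough $\lambda>0$, each of these finitely many vectors has length at most $2$ in the Euclidean norm $(\|y_{H_a}\|_2^2+\lambda\|y\|_2^2)^{1/2}$ on $V$.

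Let $g$ be a standard Gaussian vector of $V$ in this norm. Then $\mathbb E\|g_{H_a}\|_2^2\le m$. For a fitted pair, $g_p$ has variance at least $1/4$, so $\Pr[|g_p|\le\delta]\le2\delta=\gamma/8$. The expected fraction of all $p$ with $|g_p|\le\delta$ is thus at most $\gamma/4$. By Markov's inequality, $g/\delta$ violates the two conditions of (1) with probabilities at most $1/3$ and $1/2$. This proves the claim.

*Step 2: normalizing the hyperplanes.* The conditions (1) are open, so we may assume that any $r$ of the $y^a$ are linearly independent. Lemma 3.3 gives a design $\psi$ supported on $G'$. The weights $\psi(a)/|G|$ sum to one and are less than $1/r$. By Fact B.3, we can identify $V$ with $\mathbb R^r$ so that the coordinate vectors $\tilde v_a$ of the $y^a$ satisfy
$$\mathbb E[\psi(a)v_av_a^\top]=\mathbf I/r,\qquad\text{where } v_a=\tilde v_a/\|\tilde v_a\|_2 .$$
Let $\tilde u_p\in\mathbb R^r$ represent evaluation at $p$, so that $y^a_p=\langle\tilde u_p,\tilde v_a\rangle$.

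*Step 3: normalizing the points.* Remove from $P$ the $\lfloor\gamma|P|\rfloor\ge\gamma|P|/2$ points with the smallest $\|\tilde u_p\|_2$, and call the rest $P'$. For each $a\in G'$, (1) shows that some removed point has $|y^a_p|>1$. Therefore
$$\|\tilde u_p\|_2\|\tilde v_a\|_2>1\qquad\text{for all }p\in P',\ a\in G'.$$
For these pairs, the unit vectors $u_p=\tilde u_p/\|\tilde u_p\|_2$ satisfy $|\langle u_p,v_a\rangle|\le|y^a_p|$. Choose the unit vectors arbitrarily outside $P'$ and $G'$, and take a design $\varphi$ supported on $P'$. By (1),
$$\mathbb E_{p,a}\big[\varphi\psi K\langle u_p,v_a\rangle^2\big]\le\frac2{\theta|P|}\cdot\frac{3m}{\delta^2}=O(m^{-14}).$$
For large $m$ this contradicts Lemma 3.4. ∎

### C.2 THE HARD STREAM

**Proof of Lemma 3.5.** Let $W\subseteq\mathbb R^F$ be the restriction of the subspace to $F$, and let $\mathbf\Pi$ be the orthogonal projector onto $W$. The block $\mathbf\Pi_{JJ}$ has eigenvalues in $[0,1]$. Let $\lambda$ be the smallest. Samples of the first type contribute
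$$\beta\,(|J|-\operatorname{tr}\mathbf\Pi_{JJ})\ge\beta(1-\lambda)$$
to the expected loss. If $\lambda=0$, we are done.

Suppose $\lambda>0$. The restriction map $\mathbf R:W\to\mathbb R^J$ satisfies $\mathbf R\mathbf R^*=\mathbf\Pi_{JJ}$, so it is onto. Its kernel $W_0$ has dimension at most $k-|J|=m-1$. This is impossible in the plain version, so consider the protected version.

Take a sample $z$ of the second type, and let $y\in W$ attain its loss $L$. Write $y=y_0+y_1$ with $y_0\in W_0$ and $y_1\perp W_0$. The mask contains $J$ and the data vector vanishes on $J$, so
$$\lambda\|y_1\|_2^2\le\|y_J\|_2^2\le L .$$
Using $y_0$ in place of $y$ gives $\ell(W_0,z)\le(\sqrt L+\sqrt{L/\lambda})^2\le4L/\lambda$.

Vectors of $W_0$ vanish on $J$, so we may view $W_0$ as a subspace of $\mathbb R^P$. Theorem 3.2 then gives $\mathbb EL\ge\lambda c_0/4$. The total expected loss is at least $\beta(1-\lambda)+\lambda c_0/8\ge\beta$. ∎

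**Proof of Lemma 3.6.** Set any undetermined signs to $+1$, and let $\xi_{i,l}=\sum_{j=1}^{hb}s_{i,l,j}4^{-j}$. Define $\rho_i\in\mathbb R^k$ by

* $(\rho_i)_\alpha=q^{-\alpha}$ for $\alpha\le h$;
* $(\rho_i)_{h+l}=\xi_{i,l}-\xi_{i,h}$ for $1\le l<h$;
* $(\rho_i)_k=\xi_{i,h}$.

If $k$ is odd, the remaining entry is zero.

For $\zeta>0$, let $\mathbf U_\zeta\in\mathbb R^{d\times k}$ have row $(p,\mu)$ at anchor $(p,\mu)$, row $\zeta\rho_i$ at item $i$, and row $\zeta4^{-j}e_k$ at reference $j$. All other rows are zero. We bound the loss of its column space as $\zeta\to0$.

Fix an epoch $(i,l,j)$ and write $c=(c',c_k)\in\mathbb R^{k-1}\times\mathbb R$. At the selected anchor for $p$, the vector $\mathbf U_\zeta c$ equals $\langle p,c'-c_kw\rangle$.

Consider first a sample with nonempty mask other than $(F,f_\pm)$. It can be fitted exactly on its anchors with $c_k=0$. For the basis vector of the anchor selected for $p\in Q$, take $c'=p$. For a sample from $\mathcal D$, take the coefficient vector from Theorem 3.2, padded with zeros. The remaining error is $O(\zeta^2)$.

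For $(F,f_\pm)$, take $c$ proportional to $(w,1)$. Then $\mathbf U_\zeta c$ vanishes on all selected anchors. On the item and the reference, it is an arbitrary multiple of $(\tau,1)$, where
$$\tau=4^j\langle\rho_i,(w,1)\rangle=4^j\Big(\xi_{i,l}-\sum_{j'<j}s_{i,l,j'}4^{-j'}\Big).$$
The loss on $f_\pm$ is therefore at most $\frac12\mp\frac\tau{1+\tau^2}$.

Since $|\tau-s_{i,l,j}|\le1/3$, the number $\tau/(1+\tau^2)$ has sign $s_{i,l,j}$ and absolute value at least $6/13$. Summing over the samples and letting $\zeta\to0$ proves the lemma. ∎

**Proof of the lower bounds in Theorem 3.1.** *Choice of $b$.* The anchors and references must fit into $d/2$ coordinates.

In the plain version there are at most $4kq$ of them. We take $b=\lfloor\log_4(d/(8k))\rfloor\ge1$.

In the protected version there are at most $C_1k^{17}q$ of them, for an absolute constant $C_1$. When $d\ge k^{18}$, we take $b=\lfloor\log_4(d^{1/18}/(2C_1))\rfloor$. This is $\Theta(\log d)$ once $k$ exceeds an absolute constant $k_0$.

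In both cases $N=\Theta(D)$.

*Rank one.* For $k=1$, let $\beta=1/20$ and $b=\lfloor\log_2(d/2)\rfloor$. Use $\lfloor d/2\rfloor$ items and references $j=1,\dots,2^b-1$. The comparator is spanned by the vector with entry $5^{2j}$ at reference $j$ and entry $5^{2\mu_i+1}$ at item $i$. The number $\mu_i\in\{0,\dots,2^b-1\}$ is determined by $b$ epochs of binary search.

The epoch deciding whether $\mu_i\ge j$ uses the mask consisting of item $i$ and reference $j$. It outputs each of their two basis vectors with probability $\beta$, and an empty mask otherwise. The more frequent coordinate receives the larger entry.

For every line, the two losses sum to at least one. For the comparator they sum to one, and the loss at the larger entry is at most $\frac1{26}=\frac12-\frac6{13}$. So the conclusions of Lemmas 3.5 and 3.6 hold, with $N=\lfloor d/2\rfloor b=\Theta(D)$.

*Regret per epoch.* Let $\nu=2\beta n$ and $Z=X_+-X_-$. Then $\mathbb EZ^2=\nu$ and $\mathbb EZ^4\le\nu+3\nu^2$, so Hölder's inequality gives $\mathbb E|Z|\ge\nu/\sqrt{1+3\nu}$. By Lemmas 3.5 and 3.6, each epoch contributes at least
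$$g(\nu)=\nu\Big(\frac{6(1+\varepsilon)}{13\sqrt{1+3\nu}}-\frac\varepsilon2\Big)$$
to the expected $\varepsilon$-regret.

If $\nu\le1/10$, then $g(\nu)\ge0.3\nu$. If $1/10<\nu\le1/(100\varepsilon^2)$, then $1+3\nu\le13\nu$ and $g(\nu)\ge(0.12-0.05)\sqrt\nu$. Hence
$$g(\nu)\ge\tfrac1{20}\min\{\nu,\sqrt\nu\}\qquad\text{for }\nu\le\nu^*:=\max\Big\{\frac1{10},\frac1{100\varepsilon^2}\Big\}.$$

*Choice of $n$.* If $T<N$, run $T$ epochs with $n=1$. The expected regret is at least $0.6\beta T$.

Otherwise, take $n=\lfloor\min\{T/N,\nu^*/(2\beta)\}\rfloor\ge1$, run all $N$ epochs, and fill the remaining steps with empty masks. Then $\min\{\beta T/N,\nu^*/2\}\le\nu\le\nu^*$.

In either case, some fixed stream is at least as hard as the average, so
$$R_\varepsilon(T)=\Omega\big(\min\{\beta T,\sqrt{\beta NT},N/\varepsilon\}\big).$$
The plain version and the rank-one stream give the first lower bound, and also the second when $k\le k_0$. The protected version gives the second when $k>k_0$. ∎

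**Proof of Corollary 3.7.** Use the stream above with $n=1$. It has length $N=\Theta(D)$, and $\beta$ is bounded below by an absolute constant. Let $L(V)$ be the total loss of $V$ on it. Lemma 3.6 gives $\mathbb E\,\mathcal C\le\beta N/13$. Lemma 3.5 and the Azuma–Hoeffding bound on exponential moments give
$$\mathbb E\min_{V\in\mathcal N}L(V)\ge\beta N-\sqrt{N\log|\mathcal N|/2}.$$
If $\log|\mathcal N|\le\beta^2N/8$, some outcome therefore satisfies $\min_{V\in\mathcal N}L(V)-2\mathcal C\ge\beta N/2$.

Fix this outcome, and draw $T$ samples from it uniformly with replacement. The algorithm has expected loss at least $(T/N)\min_{V\in\mathcal N}L(V)$. The expected optimum is at most $(T/N)\,\mathcal C$. So the expected $\varepsilon$-regret is at least $\beta T/2$. ∎

### C.3 REGRET BOUND

**Proof of Lemma 4.1.** The case $j=0$ holds because losses lie in $[0,1]$. Fix a basis matrix $\mathbf U$ for each $V\in\Gamma$, and let $\Delta_B=\det\mathbf U_B$ for $k$-sets $B\subseteq[d]$. For $j\ge1$, partition $\Gamma$ by the signs of all polynomials
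$$\Delta_B-\tau\Delta_{B'},\qquad\tau\in\frac{2^{-j}}d\,\mathbb Z\cap[-1,1].$$
These partitions are nested. There are $\binom dk^2(2^{j+1}d+1)$ polynomials, of degree at most $k$ in $kd$ variables. Fact B.4 gives $\log|\mathcal R_j|=O(kd(k\log(d/k)+j))=O(jD)$.

Let $V,V'$ lie in one region, with bases $\mathbf U,\mathbf U'$, and let $z=(S,x)$. If $|S|\le k$, both losses are zero. Otherwise, choose $B_0\subseteq S$ maximizing $|\Delta_{B_0}(\mathbf U)|$, and put
$$\mathbf M=\mathbf U_S\mathbf U_{B_0}^{-1},\qquad\mathbf M'=\mathbf U'_S(\mathbf U'_{B_0})^{-1}.$$
Both matrices equal the identity on the rows $B_0$. By Cramer's rule, their other entries are corresponding ratios $\pm\Delta_B/\Delta_{B_0}$ with $B\subseteq S$.

For $\mathbf U$ these ratios lie in $[-1,1]$. The sign pattern fixes the position of each ratio relative to the grid of values $\tau$. So corresponding entries differ by at most $2^{-j}/d$, and $\|\mathbf M-\mathbf M'\|_F\le2^{-j}$.

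Let $\mathbf Mc$ be the orthogonal projection of $x_S$ onto the column space of $\mathbf M$. Then $\|c\|_2\le\|\mathbf Mc\|_2\le1$. Using $\mathbf M'c$ gives $\sqrt{\ell(V',z)}\le\sqrt{\ell(V,z)}+2^{-j}$. The reverse inequality follows in the same way. ∎

**Proof of Theorem 4.2.** Let $v$ be an internal node at depth $j$. Write $\delta=2^{-j}$ and $\eta=\eta_j$, and let $\pi$ be its distribution on children at a given step. Then $f_v=\sum_u\pi_uf_u$.

All of these numbers are averages of losses of subspaces in the region $v$. Lemma 4.1 therefore gives $|\sqrt{f_u}-\sqrt{f_v}|\le\delta$. It follows that $\eta|f_u-f_v|\le2\eta\delta\le1$ and
$$\sum_u\pi_u(f_u-f_v)^2\le2\delta^2\sum_u\pi_u(f_u+f_v)=4\delta^2f_v .$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\sum_u\pi_ue^{-\eta f_u}\le\exp\big(-\eta(1-4\eta\delta^2)f_v\big).$$

Write $L_v=\sum_tf_v(t)$. The product of the left side over all steps equals the average of $e^{-\eta L_u}$ over the children of $v$. Thus every child $u$ satisfies
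$$\Big(1-\frac{\varepsilon2^{-j}}4\Big)L_v\le L_u+\frac{16\cdot2^{-j}}\varepsilon\log|\mathcal R_{j+1}|.$$

Fix $V\in\Gamma$, and apply this inequality along the path to the leaf containing $V$. The factors on the left have product at least $1-\varepsilon/2$. The additive terms sum to $O(D/\varepsilon)$. By Lemma 4.1, the leaf's loss exceeds that of $V$ by at most $2/T$ per step. Therefore
$$(1-\varepsilon/2)L_{\rm root}\le\sum_t\ell(V,z_t)+O(D/\varepsilon).$$

Finally, the infimum of $\sum_t\ell(V,z_t)$ over $\Gamma$ equals $\mathcal C$. Indeed, any $d\times k$ matrix can be perturbed arbitrarily little so that its minors are nonzero, while the $T$ optimal coefficient vectors are kept fixed. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, the theorem follows. ∎

**Proof of the upper bound in Theorem 3.1.** The bound $T$ is trivial, and $O(D/\varepsilon)$ is Theorem 4.2. For $T\ge D$, run Algorithm 1 with parameter $\sqrt{D/T}$. Since $\mathcal C\le T$, this gives $R_\varepsilon(T)\le R_0(T)=O(\sqrt{DT})$. ∎
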